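\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{Algorithm}{Algorithm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Self-triggered min-max MPC under bounded packet loss:\\
two counterexamples and a short proof for a corrected scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wildhagen, Pezzutto, Schenato and Allg\"ower proposed a self-triggered min-max model predictive controller for linear plants whose network has limited bandwidth and loses a bounded number of consecutive packets. Their main theorem asserts recursive feasibility, constraint satisfaction and convergence. We show that it is false as stated: under its hypotheses, the controller can destabilize a stable scalar plant, and a state constraint can be violated. We correct the optimization problem by maximizing the cost over a window of horizons and by imposing the inter-sample state constraints over the whole prediction. If the corrected problem is initially feasible, all three guarantees hold under the original assumptions on the plant, the network and the terminal ingredients. The proof consists of one short lemma and an index shift. It also covers the unmodified controller when the added constraints are void and the terminal cost satisfies an additional monotonicity condition.
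\end{abstract}

\section{Introduction} \label{sec:intro}

A controller in a Networked Control System (NCS) has to ration its transmissions and to cope with packets that never arrive. Wildhagen, Pezzutto, Schenato and Allg\"ower \cite{WPSA} address both tasks with a self-triggered model predictive controller (MPC). It chooses $N$ feedback gains and sampling intervals, appends $P$ steps of a terminal control law, and minimizes the worst-case cost over all loss sequences with at most $P$ consecutive losses. According to \cite[Theorem~1]{WPSA}, initial feasibility, an invariance condition and a linear matrix inequality (LMI) imply recursive feasibility, constraint satisfaction and convergence to the origin.

The proof in \cite{WPSA}, which is the only one known to us, adapts the classical shift argument \cite{MRRS,SM}. Its difficulty is that the terminal cost decreases only relative to the last successful transmission, as is common under bounded packet loss \cite{XL,LDA}. Terminal ingredients that act over several steps have been treated in deterministic MPC by means of cyclic horizons \cite{KF,LS,WMA}, and exact conditions for feasibility and cost descent in deterministic MPC with a fixed horizon are given in \cite{BMST}. In stability theory, a function that decreases only after several steps is turned into a Lyapunov function by combining its values over a window \cite{GGLW}.

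Our aim was a simpler proof of \cite[Theorem~1]{WPSA}. That statement cannot be proved, because each of its three conclusions can fail. We establish the following instead.
\begin{itemize}
\item We give two counterexamples. In the first, the state diverges although no packet is lost. In the second, the optimization problem is initially feasible, but no controller can guarantee the state constraint.
\item We make two changes to the optimization problem, one for each example. If the corrected problem is initially feasible, all three conclusions hold for every $N$ and $P$, with the remaining hypotheses of \cite{WPSA} unchanged (Theorem~\ref{thm:main}).
\item For the unmodified controller, we obtain feasibility and constraint satisfaction if there are no state constraints, the base period of the network is one, or $P=0$. Convergence then follows under an additional matrix inequality (Corollary~\ref{cor:original}).
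\end{itemize}

The proof is short because of the choice of objective. In \cite{WPSA}, the terminal \emph{set} is imposed at $P+1$ consecutive sampling instants, but the terminal \emph{cost} is evaluated only at the last of them. We evaluate the total cost at $P+1$ consecutive instants and take the largest value. Such a window contains a successful transmission, so moving it forward cannot increase the maximum. The scenario index sets, the two case distinctions on the last packet and the sampled-data stability theorem used in \cite{WPSA} are then unnecessary.

The setup, the terminal ingredients and the idea of going back to the last successful transmission are due to \cite{WPSA}. The window is an adaptation of the idea in \cite{GGLW}. Describing an infinite prediction by finitely many variables and constraints goes back to \cite{GT,RM}, and admitting suboptimal solutions to \cite{SMR}.

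Section~\ref{sec:setup} recalls the NCS, and Section~\ref{sec:min_max} states the corrected scheme and its guarantees. The counterexamples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:summary}. The guarantees are proved in the Appendix.

Notation: We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$ and $\N_{[a,b]}=\N_0\cap[a,b]$. The symbols $\succ$ and $\succeq$ refer to the definiteness order, and $\star$ stands for blocks determined by symmetry. Stacked vectors are written as tuples.

\section{Setup} \label{sec:setup}

\subsection{Plant}

The plant is
\begin{equation*}
x(t+1)=Ax(t)+Bu(t),\quad t\in\N_0,
\end{equation*}
with closed constraint sets $\X\subseteq\R^n$ and $\U\subseteq\R^m$ containing the origin. The stage cost is $\ell(x,u)\coloneqq x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Holding an input $u$ for $j\in\N_0$ steps moves $x$ to $A_jx+B_ju$, where $A_j\coloneqq A^j$ and $B_j\coloneqq\sum_{i=0}^{j-1}A^iB$.

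\subsection{Network and actuator}

At the sampling instant $t_k$, starting with $t_0=0$, the controller selects $\pi(t_k)=(v(t_k),\Delta(t_k))$. It transmits the update $v(t_k)$ and waits until $t_{k+1}\coloneqq t_k+\Delta(t_k)$.

The bandwidth is limited by a token bucket with integer parameters $1\le g\le c\le b$. Its level must stay nonnegative and obeys
\begin{equation} \label{eq:bucket}
\beta(t+1)=\begin{cases}
\min\{\beta(t)+g-c,b\} & t\in\{t_0,t_1,\ldots\},\\
\min\{\beta(t)+g,b\} & \text{otherwise.}
\end{cases}
\end{equation}
The base period is $M\coloneqq\lceil c/g\rceil$.

Let $\sigma(t_k)=1$ if the packet sent at $t_k$ arrives and $\sigma(t_k)=0$ if it is lost. For $t_k\le t<t_{k+1}$, the actuator applies
\begin{equation*}
u(t)=\sigma(t_k)v(t_k)+(1-\sigma(t_k))w(t_k),
\end{equation*}
where $w(t+1)\coloneqq u(t)$ is the stored input and $w(0)$ is given.

\begin{assumption} \label{ass:loss}
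For a given $P\in\N_0$, at least one of any $P+1$ consecutive transmissions is successful.
\end{assumption}

Through acknowledgments, the controller knows the number $r(t_k)$ of consecutive losses immediately before $t_k$. Thus $r(t_0)=0$ and $r(t_{k+1})=(1-\sigma(t_k))(r(t_k)+1)$. Assumption~\ref{ass:loss} says that $r(t_k)\le P$ for all $k$.

\subsection{Overall NCS}

The overall state $\xi\coloneqq(x,w,\beta)$ is required to lie in $\Xi\coloneqq\X\times\U\times\N_{[0,b]}$, and $\pi$ in $\Pi\coloneqq\U\times\N_{[1,\overline\Delta]}$ for a given $\overline\Delta\in\N$. With
\begin{equation} \label{eq:f}
f_j(\xi,u)\coloneqq\big(A_jx+B_ju,\;u,\;\min\{\beta+jg-c,b\}\big),
\end{equation}
we have $\xi(t_k+j)=f_j(\xi(t_k),u(t_k))$ for $j\in\N_{[1,\Delta(t_k)]}$.

\section{Self-triggered Min-Max MPC} \label{sec:min_max}

Fix a horizon $N\in\N$, a terminal gain $K_f\in\R^{m\times n}$, a terminal weight $P_f\succ0$ and a set $\X_f\subseteq\X$. The terminal set is $\Xi_f\coloneqq\X_f\times\U\times\N_{[c-g,b]}\subseteq\Xi$.

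A \emph{policy} is a sequence $\kappa=(K_i,\Delta_i)_{i\in\N_0}$ in $\R^{m\times n}\times\N$ with $(K_i,\Delta_i)=(K_f,M)$ for all $i\ge N$. Its \emph{shift} $\kappa^+\coloneqq(K_{i+1},\Delta_{i+1})_{i\in\N_0}$ is again a policy.

For $r\in\N_{[0,P]}$, let $\D(r)$ be the set of binary sequences $\sigma=(\sigma_i)_{i\in\N_0}$ that contain no $P+1$ consecutive zeros, even when $r$ zeros are put in front. This set is nonempty, and its prefixes of length $N+P$ are the loss scenarios of \cite{WPSA}.

A state $\xi_0$, a policy $\kappa$ and a sequence $\sigma\in\D(r)$ determine a \emph{prediction} $\xi_i=(x_i,w_i,\beta_i)$ by
\begin{equation*}
u_i=\sigma_iK_ix_i+(1-\sigma_i)w_i,\qquad \xi_{i+1}=f_{\Delta_i}(\xi_i,u_i).
\end{equation*}
The cost of stage $i$ and the total cost with horizon $i$ are
\begin{align*}
\lambda_i&\coloneqq\textstyle\sum_{j=0}^{\Delta_i-1}\ell(A_jx_i+B_ju_i,u_i),\\
V_i&\coloneqq\lambda_0+\dots+\lambda_{i-1}+x_i^\top P_fx_i.
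\end{align*}
We call stage $i$ \emph{admissible} if
\begin{subequations} \label{eq:adm}
\begin{align}
&\xi_i\in\Xi,\quad (K_ix_i,\Delta_i)\in\Pi, \label{eq:adm_a}\\
&f_j(\xi_i,u_i)\in\Xi\quad\text{for all } j\in\N_{[1,\Delta_i]}, \label{eq:adm_b}\\
&\xi_{i+1}\in\Xi_f\quad\text{if } i+1\ge N. \label{eq:adm_c}
\end{align}
\end{subequations}

In this notation, the problem $\mathcal P(\xi_0,r)$ of \cite{WPSA} is to minimize $\max_{\sigma\in\D(r)}V_{N+P}$ over all policies, subject to \eqref{eq:adm_a} and \eqref{eq:adm_b} for $i<N$ and \eqref{eq:adm_c} for $i<N+P$, for every $\sigma\in\D(r)$.

For an integer $L\ge N$, the corrected problem $\mathcal P_L(\xi_0,r)$ is
\begin{equation} \label{eq:problem}
\begin{aligned}
&\min_\kappa\;\max_{\sigma\in\D(r)}\;\max_{L\le i\le L+P}V_i\\
&\text{s.t. stages } 0,\ldots,N+P-1 \text{ are admissible}\\
&\phantom{\text{s.t. }}\text{for every }\sigma\in\D(r).
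\end{aligned}
\end{equation}
Only the first $L+P$ entries of $\sigma$ matter, so the maxima range over finitely many values. The natural choice is $L=N$, for which $\mathcal P_L$ has the same free gains and intervals, the same horizon and the same loss scenarios as $\mathcal P$. The choice $L=N+P$ will serve to analyze $\mathcal P$ itself.

\begin{Algorithm} \label{alg}
At each sampling instant $t_k$:
\begin{enumerate}
\item Determine $\xi(t_k)$ and $r(t_k)$.
\item Select a minimizer $\kappa$ of $\mathcal P_L(\xi(t_k),r(t_k))$. Alternatively, select any feasible $\kappa$ whose objective value, if $k\ge1$, is at most that of the shift of the previous policy. Denote the objective value of $\kappa$ by $J(t_k)$.
\item Apply $\pi(t_k)=(K_0x(t_k),\Delta_0)$.
\end{enumerate}
\end{Algorithm}

Because of the alternative in Step~2), we need not assume that the minimum is attained.

\subsection{Terminal ingredients}

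The conditions on $\X_f$, $K_f$ and $P_f$ are those of \cite{WPSA}. Let $\Phi_j\coloneqq A_j+B_jK_f$ and
\begin{equation*}
W_i\coloneqq\sum_{j=0}^{i-1}\Big(\begin{bmatrix}A_j&B_j\end{bmatrix}^\top Q\begin{bmatrix}A_j&B_j\end{bmatrix}+\diag(0,R)\Big).
\end{equation*}
For $i\ge1$, we have $W_i\succeq\diag(Q,R)\succ0$.

\begin{assumption} \label{ass:set}
The set $\X_f$ is closed, $0\in\X_f$ and $K_f\X_f\subseteq\U$. For $j\in\N_{[1,(P+1)M]}$, the set $\Phi_j\X_f$ lies in $\X$, and it lies in $\X_f$ if $M$ divides $j$.
\end{assumption}

\begin{assumption} \label{ass:lmi}
We have $\overline\Delta\ge M$, $P_f=X^{-1}$ and $K_f=YX^{-1}$, where $X\succ0$ and $Y$ satisfy, for all $p\in\N_{[1,P+1]}$,
\begin{equation} \label{eq:lmi}
\begin{bmatrix}
X & 0 & A_{pM}X+B_{pM}Y\\
\star & W_{pM}^{-1} & \begin{bmatrix}X\\Y\end{bmatrix}\\
\star & \star & X
\end{bmatrix}\succeq0.
\end{equation}
\end{assumption}

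\begin{remark} \label{rem:misprints}
We have corrected two misprints of \cite{WPSA}: the factor $X$ after $A_{pM}$ is missing there, and the summands defining $W_i$ carry the index $i$ instead of $j$. Moreover, the prediction model of \cite{WPSA} deducts $c$ only at the end of a sampling interval, whereas \eqref{eq:f} follows the bucket dynamics \eqref{eq:bucket}. The two conventions agree at sampling instants. Everything below holds for either one, provided that it is used for both the prediction and the closed loop.
\end{remark}

The cost of holding $K_fx$ for $p$ base periods from the state $x$, terminal cost included, is $x^\top G_px$, where
\begin{equation*}
G_p\coloneqq\begin{bmatrix}I\\K_f\end{bmatrix}^\top W_{pM}\begin{bmatrix}I\\K_f\end{bmatrix}+\Phi_{pM}^\top P_f\Phi_{pM}.
\end{equation*}
In particular, $G_0=P_f$. The Schur complement of the positive definite block $\diag(X,W_{pM}^{-1})$ in \eqref{eq:lmi} equals $X(G_0-G_p)X$. Hence the LMIs are equivalent to
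\begin{equation} \label{eq:G}
G_p\preceq G_0\quad\text{for all } p\in\N_{[1,P+1]}.
\end{equation}

The next lemma says that, beyond the horizon, both the constraints and the cost are controlled by the preceding stages. It is proved in Appendix~\ref{app:lemma}.

\begin{lemma} \label{lem:window}
Suppose Assumptions~\ref{ass:set} and~\ref{ass:lmi} hold. Then, for every prediction and every $i\ge N+P$:
\begin{enumerate}
\item[(a)] $V_{i+1}\le\max\{V_{i-P},\ldots,V_i\}$.
\item[(b)] If stages $0,\ldots,i-1$ are admissible, so is stage $i$.
\end{enumerate}
\end{lemma}

\subsection{Theoretical guarantees}

By Lemma~\ref{lem:window}, problem \eqref{eq:problem} in effect minimizes the worst case of $\sup_{i\ge L}V_i$ subject to the admissibility of all stages. Deleting the first stage therefore preserves feasibility and saves at least the cost of that stage. This gives the main result, which is proved in Appendix~\ref{app:theorem}.

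\begin{theorem} \label{thm:main}
Suppose Assumptions~\ref{ass:loss}--\ref{ass:lmi} hold, $L\ge N$, and $\mathcal P_L(\xi(0),0)$ is feasible. Then $\mathcal P_L$ is feasible and Step~2) of Algorithm~\ref{alg} can be carried out at every $t_k$. The closed loop satisfies $\xi(t)\in\Xi$ for all $t\in\N_0$, $\pi(t_k)\in\Pi$ for all $k\in\N_0$, and
\begin{equation} \label{eq:performance}
\sum_{t=0}^\infty\ell(x(t),u(t))\le J(t_0).
\end{equation}
In particular, $x(t)\to0$ and $u(t)\to0$ as $t\to\infty$.
\end{theorem}

The \emph{original scheme} applies, at every $t_k$, the first element of a minimizer of $\mathcal P(\xi(t_k),r(t_k))$; as in \cite{WPSA}, this presupposes that the minimum is attained whenever $\mathcal P$ is feasible. The hypotheses of \cite[Theorem~1]{WPSA} are Assumptions~\ref{ass:loss}--\ref{ass:lmi} and feasibility of $\mathcal P(\xi(0),0)$. Appendix~\ref{app:corollary} recovers the following part of that theorem.

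\begin{corollary} \label{cor:original}
Suppose Assumptions~\ref{ass:loss}--\ref{ass:lmi} hold, $\mathcal P(\xi(0),0)$ is feasible, and at least one of $\X=\R^n$, $M=1$ and $P=0$ holds. Under the original scheme, $\mathcal P$ is then feasible at every $t_k$, and $\xi(t)\in\Xi$ and $\pi(t_k)\in\Pi$ for all $t,k\in\N_0$. If, in addition,
\begin{equation} \label{eq:monotone}
G_{p+1}\preceq G_p\quad\text{for all } p\in\N_{[1,P]},
\end{equation}
then $x(t)\to0$. The same statements hold for arbitrary $\X$, $M$ and $P$ if the constraints of $\mathcal P$ are replaced throughout by those of \eqref{eq:problem}.
\end{corollary}

\begin{remark} \label{rem:gaps}
The two extra conditions correspond to two steps in \cite[Appendix~B]{WPSA}. The convergence argument there subtracts one upper bound from another, which amounts to inferring \eqref{eq:monotone} from \eqref{eq:G}. The feasibility argument obtains the inter-sample constraints of stage $N$ from the properties of the terminal control law. If the packet of that stage is lost, however, the held input need not come from this law.
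\end{remark}

\section{Counterexamples} \label{sec:examples}

Both examples satisfy the hypotheses of \cite[Theorem~1]{WPSA}. Each violates only one of the two extra conditions of Corollary~\ref{cor:original}, so neither condition can simply be omitted.

\subsection{The original scheme can diverge}

Consider the open-loop stable scalar plant
\begin{equation*}
x(t+1)=\tfrac23\big(u(t)-x(t)\big)
\end{equation*}
with $\X=\U=\X_f=\R$ and $Q=R=\varepsilon\coloneqq10^{-4}$. Let $g=c=b=1$, $N=P=M=\overline\Delta=1$ and $X=Y=1$, so that $P_f=K_f=1$. Then $\Phi_1=0$, $\Phi_2=\frac23$ and
\begin{equation*}
G_0=1,\qquad G_1=2\varepsilon,\qquad G_2=\tfrac49+3\varepsilon.
\end{equation*}
Thus Assumptions~\ref{ass:set} and~\ref{ass:lmi} hold, whereas \eqref{eq:monotone} fails.\footnote{The example does not depend on Remark~\ref{rem:misprints}. Since $X=\overline\Delta=1$, the missing factor and the bucket convention have no effect. With the indices as printed in \cite{WPSA}, the matrices $W_1$ and $W_2$ are positive definite with entries in $[0,3\varepsilon]$, so the printed LMIs hold because $\frac49+12\varepsilon\le1$.} Let $\xi(0)=(1,0,1)$ and let every packet arrive, so that $r(t_k)=0$ for all $k$.

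Suppose that the current state satisfies
\begin{equation} \label{eq:cone}
x\ne0,\qquad |w|\le2|x|,
\end{equation}
as it does initially. Every gain $K_0$ is feasible, so $v=K_0x$ ranges over $\R$. Put $y\coloneqq\frac23(v-x)$ and $z\coloneqq\frac23(w-x)$. For the three possible values of $(\sigma_0,\sigma_1)$, the cost $V_2$ equals
\begin{align*}
(1,1):&\quad\varepsilon(x^2+v^2+2y^2),\\
(0,1):&\quad\varepsilon(x^2+w^2+2z^2),\\
(1,0):&\quad\varepsilon(x^2+2v^2+y^2)+\tfrac4{81}(v+2x)^2.
\end{align*}
Their maximum is continuous and coercive in $v$, so a minimizer exists. For $v=-2x$ we have $y=-2x$, and \eqref{eq:cone} gives $|z|\le2|x|$, so all three costs are at most $13\varepsilon x^2$. Every minimizer therefore satisfies $\frac4{81}(v+2x)^2\le13\varepsilon x^2$, and hence $|v+2x|\le\frac14|x|$. It follows that
\begin{equation*}
|y|\ge\tfrac23\cdot\tfrac{11}4|x|=\tfrac{11}6|x|,\qquad |v|\le\tfrac94|x|\le2|y|.
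\end{equation*}
The next plant state is $y$ and the next stored input is $v$, so \eqref{eq:cone} holds again. By induction,
\begin{equation*}
|x(t)|\ge(11/6)^t\quad\text{for all } t\in\N_0,
\end{equation*}
whichever minimizers are selected. For the same data, Algorithm~\ref{alg} gives $x(t)\to0$ by Theorem~\ref{thm:main}.

\subsection{The original scheme can violate the constraints}

For $y=(y_1,y_2,y_3)\in\R^3$ and $u\in\U=\R$, define the plant by $Ay+Bu=(u,y_1,y_2)$. Let $\X=\X_f$ be the polyhedron
\begin{equation*}
\{y:\;y_1+y_2-y_3\le1,\;\;y_1-y_2\le1,\;\;-y_1\le1\}.
\end{equation*}
Substituting $Ay=(0,y_1,y_2)$ shows that $A\X\subseteq\X$. Take $g=1$, $c=b=2$, $M=\overline\Delta=2$, $N=1$, $P=2$, $Q=I$, $R=1$, $K_f=0$ and $P_f=\diag(3,2,1)$. Then Assumption~\ref{ass:set} holds. Since $A^\top P_fA+Q=P_f$, we have $G_p=P_f$ for all $p$, so Assumption~\ref{ass:lmi} and \eqref{eq:monotone} hold as well.

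Let $x(0)=0$, $w(0)=1$ and $\beta(0)=2$, and consider the policy with $(K_0,\Delta_0)=(0,1)$. It samples at the times $0,1,3,5,\ldots$, yields $\beta_i=1=c-g$ for $i\ge1$, and transmits only zeros. One of the first three packets arrives. Up to that moment, the sampled plant states are among $0$, $(1,0,0)$ and $(1,1,1)$, all of which lie in $\X$. From then on, the input is zero and the state remains in $\X$. Hence $\mathcal P(\xi(0),0)$ is feasible.

Now let exactly the first two packets be lost. Whatever the controller does, $u(0)=u(1)=1$ and
\begin{equation*}
x(2)=(1,1,0)\notin\X.
\end{equation*}
For the same reason, the original scheme must choose $\Delta(t_0)=1$, and $\mathcal P$ is infeasible at $t_1=1$. Since no controller can guarantee the constraints from $\xi(0)$, every correction of $\mathcal P$ has to exclude this initial state.

\section{Summary and outlook} \label{sec:summary}

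The guarantees stated in \cite{WPSA} can fail for the scheme proposed there. They hold, under the same assumptions on the data and given initial feasibility, once the cost is maximized over $P+1$ consecutive horizons and the inter-sample constraints cover the whole prediction. With these changes, the proof reduces to Lemma~\ref{lem:window} and a shift.

Both counterexamples use $N=1$, and we do not claim that \eqref{eq:monotone} is necessary for convergence in any given instance. In particular, we leave open whether the original objective yields convergence without \eqref{eq:monotone} when $N$ is sufficiently large.

\appendix

\subsection{Proof of Lemma~\ref{lem:window}} \label{app:lemma}

Let $s\le i$ be the last index with $\sigma_s=1$. Since $\sigma$ has no $P+1$ consecutive zeros, $s\ge i-P\ge N$. The $p\coloneqq i+1-s\le P+1$ stages $s,\ldots,i$ therefore all have length $M$ and input $K_fx_s$. During these stages, the plant passes through the states $\Phi_jx_s$, $j\in\N_{[0,pM]}$, so that
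\begin{equation} \label{eq:identity}
V_{s+q}=V_s+x_s^\top(G_q-G_0)x_s,\qquad q\in\N_{[0,p]}.
\end{equation}
Taking $q=p$ and using \eqref{eq:G} gives $V_{i+1}\le V_s$, which proves~(a).

For (b), condition \eqref{eq:adm_c} at stages $s-1$ and $i-1$ gives $\xi_s,\xi_i\in\Xi_f$. Hence \eqref{eq:adm_a} holds at stage $i$, because $K_f\X_f\subseteq\U$ and $M\le\overline\Delta$. For $j\in\N_{[1,M]}$, the state $f_j(\xi_i,u_i)$ equals
\begin{equation*}
\big(\Phi_{(p-1)M+j}\,x_s,\;K_fx_s,\;\min\{\beta_i+jg-c,b\}\big).
\end{equation*}
By Assumption~\ref{ass:set}, the first component lies in $\X$, and in $\X_f$ for $j=M$, while the second lies in $\U$. The third is nonnegative because $\beta_i\ge c-g$, and it is at least $c-g$ for $j=M$ because $Mg\ge c$. This proves \eqref{eq:adm_b} and \eqref{eq:adm_c}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:theorem}

Let $\kappa$ be the feasible policy selected at $t_k$. Take any $\sigma^+\in\D(r(t_{k+1}))$ and put the realized value $\sigma(t_k)$ in front of it. By the recursion for $r$ and $r(t_k)\le P$, the resulting sequence $\sigma$ lies in $\D(r(t_k))$. Consider the prediction for $(\xi(t_k),\kappa,\sigma)$. Its stage $0$ is the actual evolution from $t_k$ to $t_{k+1}$. Hence $\pi(t_k)\in\Pi$, $\xi(t)\in\Xi$ for $t_k\le t\le t_{k+1}$, and
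\begin{equation*}
\lambda_0=\textstyle\sum_{t=t_k}^{t_{k+1}-1}\ell(x(t),u(t)).
\end{equation*}

Deleting stage $0$ leaves the prediction for $(\xi(t_{k+1}),\kappa^+,\sigma^+)$, whose total costs are $V_i^+=V_{i+1}-\lambda_0$. By Lemma~\ref{lem:window}(b) with $i=N+P$, the old stages $1,\ldots,N+P$ are admissible. They remain so as the new stages $0,\ldots,N+P-1$, since lowering the index can only weaken \eqref{eq:adm_c}. By Lemma~\ref{lem:window}(a) with $i=L+P$,
\begin{equation*}
\max_{L\le i\le L+P}V_i^+\le\max_{L\le i\le L+P}V_i-\lambda_0\le J(t_k)-\lambda_0.
\end{equation*}

As $\sigma^+$ was arbitrary, $\kappa^+$ is feasible at $t_{k+1}$ and is a valid choice in Step~2). Every valid choice satisfies
\begin{equation*}
0\le J(t_{k+1})\le J(t_k)-\textstyle\sum_{t=t_k}^{t_{k+1}-1}\ell(x(t),u(t)).
\end{equation*}
Induction on $k$ gives feasibility and constraint satisfaction at all times, and summation over $k$ gives \eqref{eq:performance}. Since $Q,R\succ0$, both $x(t)$ and $u(t)$ tend to $0$. \hfill$\blacksquare$

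\subsection{Proof of Corollary~\ref{cor:original}} \label{app:corollary}

For $N\le i<N+P$, the constraints of $\mathcal P$ give $\xi_i,\xi_{i+1}\in\Xi_f$. This implies \eqref{eq:adm_a}, $u_i\in\{K_fx_i,w_i\}\subseteq\U$, and $\beta_i+jg-c\ge0$ for $j\ge1$. The only further constraints in \eqref{eq:problem} are thus
\begin{equation*}
A_jx_i+B_ju_i\in\X,\quad N\le i<N+P,\quad 1\le j<M,
\end{equation*}
and these are void if $\X=\R^n$, $M=1$ or $P=0$. In all cases of the corollary, the feasible policies are therefore those of \eqref{eq:problem}. The proof of feasibility and constraint satisfaction in Appendix~\ref{app:theorem} uses only that the selected policy is feasible, so it applies unchanged.

Under \eqref{eq:monotone} and \eqref{eq:G}, we have $G_p\preceq G_{p-1}$ for all $p\in\N_{[1,P+1]}$. The identity \eqref{eq:identity} then gives
\begin{equation*}
V_{i+1}-V_i=x_s^\top(G_p-G_{p-1})x_s\le0
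\end{equation*}
for all $i\ge N+P$. For $L=N+P$, the inner maximum in \eqref{eq:problem} is consequently $V_{N+P}$. The scheme thus solves $\mathcal P_{N+P}$, and Theorem~\ref{thm:main} gives convergence. \hfill$\blacksquare$

\end{document}
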